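\documentclass[10pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\algrenewcommand\algorithmicthen{\relax}
\algrenewcommand\algorithmicdo{\relax}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\mix}{mix}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}

\title{The price of protection when labels are missing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Vovk, Petej, and Gammerman protect a classifier against distribution change
  at a bounded price in log loss, provided every label is observed.
  We study the case where each label is revealed independently with a known probability $q$,
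  all labels count towards the loss, and the data and experts may react to the past.
  The Bayesian procedure can then have an infinite price with probability one.
  We give a procedure whose price and regret to $N$ experts
  are almost surely bounded over an infinite horizon,
  for every finite-valued mixable loss function, including untruncated log loss.
  For the binary log and Brier losses, $q\le1/2$, and small enough failure probability,
  we find the optimal regret at every price to within a constant factor.
  At a fixed failure probability, the familiar term $\ln N$
  becomes $(\ln N)/q$ for Brier loss but $(\ln N)^2/q$ for log loss.
  For these two losses and non-increasing label rates $q_n$,
  a finite price and vanishing average regret can both be attained almost surely
  if and only if $nq_n/(\ln n\ln\ln n)\to\infty$.
\end{abstract}

\section{Introduction}

A deployed classifier seldom learns most of the labels that it predicts.
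Only a sample of its predictions is checked, but all of them have consequences.
This is a danger for any method that adapts the classifier to a changing environment,
since the sample may mislead it.

Vovk, Petej, and Gammerman \cite{VPG} treat such adaptation as insurance.
They mix the base predictions with recalibrated ones, which play the role of experts.
Their \emph{price of protection} is the largest amount
by which the cumulative loss can ever exceed that of the base predictions.
With full feedback it can be made an arbitrarily small constant.
They note that full feedback may be unrealistic and experiment with one label in a hundred,
but their guarantee does not cover that case.

We reveal each label independently with probability $q$ and ask two questions.
\begin{description}
\item[Price]
  Can the price stay bounded forever on the data that actually occur, hidden labels included?
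\item[Efficiency]
  What is the smallest regret to the experts at a given price, and how few labels suffice?
\end{description}
Expected values hide the difficulty.
Running the Bayes rule on the revealed labels multiplies the usual bounds by $1/q$ in expectation,
and yet its actual price can be infinite almost surely.

We answer the first question positively for all finite-valued mixable losses,
and the second for the binary log and Brier losses.
For $q\le1/2$, $N\ge2$ experts, price $c$, and small enough failure probability $\delta$,
the optimal regret over an infinite horizon is of order
\begin{equation}\label{eq:rate}
  \frac1q\left(\kappa\ln\frac N\delta+\ell\ln\frac\ell\delta\right),
  \qquad\text{where }
  \ell:=\ln\left(3+\frac{\ln(1/\delta)}{qc}\right).
\end{equation}
Here $\kappa=1$ for Brier loss and $\kappa=\ln N$ for log loss.
So two losses that have the same order of regret under full feedback
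are separated when labels are missing.
The factor $\ln\ell$ is also necessary,
and it leads to the exact threshold $(\ln n\ln\ln n)/n$ for decreasing label rates.
The lower bounds allow the data and the experts to react to earlier events,
as is usual in prediction with expert advice.

The closest earlier work is on label efficient prediction.
Cesa-Bianchi, Lugosi, and Stoltz \cite{CLS} show that for general bounded losses
the optimal regret over $n$ steps is of order $\sqrt{n(\ln N)/q}$;
see \cite{CHE} for adaptive label requests under the 0--1 loss.
Constant regret to one distinguished predictor is studied under full feedback in \cite{EKMW,Koolen},
and in expectation under bandit feedback in \cite{Lattimore,Muller}.
The idea that the curvature of a bounded loss can absorb sampling noise appears in \cite{HZC,SB}.
It is enough for the term $\ln(N/\delta)/q$ for bounded losses,
which we do not regard as a main contribution.
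We know of no earlier work that obtains almost surely bounded regret
for unbounded log loss with missing labels, or the trade-off \eqref{eq:rate}.

Section~\ref{sec:betting} describes the setting and our basic betting tool.
Section~\ref{sec:protection} gives the procedure,
Section~\ref{sec:theory} states the guarantees and their optimality,
and Section~\ref{sec:conclusion} concludes.
The main proofs are in two appendixes.

\section{Betting on hidden labels}
\label{sec:betting}

Fix a finite label space and a real-valued loss function $\lambda(y,p)$.
Our main examples have $y\in\{0,1\}$.
The \emph{log loss} is $-y\ln p-(1-y)\ln(1-p)$, where $p\in(0,1)$ may be arbitrarily close to $0$ or $1$.
The \emph{Brier loss} is $(y-p)^2$, where $p\in[0,1]$.

We assume that $\lambda$ is \emph{mixable} with constant 1:
for all weights $w_i>0$ and predictions $p^i$ there is a prediction
$p'=\mix(w_1,\dots,w_N;p^1,\dots,p^N)$ such that
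\begin{equation}\label{eq:mix}
  \sum_i w_i\,e^{\lambda(y,p')-\lambda(y,p^i)}\le\sum_i w_i
  \qquad\text{for all $y$}.
\end{equation}
Every mixable loss satisfies this after rescaling.
For log loss, $p'$ is the weighted mean of the $p^i$.
For Brier loss and the multiclass versions, see \cite{Vovk98,VZ}.

Each step $n=1,2,\dots$ runs as follows.
\begin{enumerate}
\item Reality announces a base prediction $p_n$ and expert predictions $p^1_n,\dots,p^N_n$.
\item Learner announces $p'_n$.
\item Reality secretly chooses the label $y_n$.
\item An independent coin $\xi_n\in\{0,1\}$ with $\Prob(\xi_n=1)=q$ is tossed.
  Learner sees $y_n$ if and only if $\xi_n=1$.
\end{enumerate}
Learner knows $q$.
Both players may randomize, and Reality sees all earlier moves and coins $\xi_t$.
In \cite{VPG} the experts are $p^i_n=f_i(p_n)$ for calibrating functions $f_i$.
The regret to a sequence of predictions $a=(a_t)$ counts all labels:
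\[
  \Reg_n(a):=\sum_{t=1}^n\bigl(\lambda(y_t,p'_t)-\lambda(y_t,a_t)\bigr).
\]
The \emph{price} is $\sup_n\Reg_n(p)$.
The sample has to be random:
under log loss, if Reality knew that a label would be hidden,
she could make any deviation from $p_n$ lose without Learner noticing.

Random sampling alone is not enough.
The Composite Jumper predictor \cite[Algorithm 2]{VPG} is a Bayes mixture.
It gives weight $\pi\in(0,1)$ to the base predictions
and the rest to Markov chains that jump between calibrating functions.

\begin{proposition}\label{prop:Bayes}
  Let $0<q<1$, let $\lambda$ be log loss,
  and run the Composite Jumper predictor, updating only on revealed labels.
  Suppose $p_n=p$ for all $n$, $p\le f_i(p)<1$ for all $i$, and $f_i(p)>p$ for some $i$.
  Reality has a strategy that makes the price infinite almost surely.
\end{proposition}

\begin{proof}
  Let $\Gamma_t:=\lambda(y_t,p)-\lambda(y_t,p'_t)$ and $S_n:=\exp\sum_{t\le n}\xi_t\Gamma_t$.
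  The posterior weight of the base predictions is $\pi/S_n$.
  Reality chooses $y_n=1$ if $S_{n-1}\le1$ and $y_n=0$ otherwise.
  A revealed 1 increases $S$ by a bounded factor.
  A revealed 0 multiplies $S-\pi$ by a factor that is at most 1 and bounded away from 0.
  Hence $S_n-\pi$ stays bounded away from $0$ and $\infty$.
  The jumps give each $f_i$ at least a fixed share of the weight $1-\pi/S_n$,
  and so $|\Gamma_t|$ is also bounded away from $0$ and $\infty$.
  Now
  \[
    q\Reg_n(p)=-\ln S_n+\sum_{t\le n}(\xi_t-q)\Gamma_t.
  \]
  The sum is a martingale with bounded increments, and it cannot converge.
  Therefore it is almost surely unbounded in both directions.
\end{proof}

The same display gives $\E\Reg_n(p)\le q^{-1}\ln(1/\pi)$ for each $n$.
To control the actual regret, we bet against the coins.

\begin{lemma}\label{lem:sample}
  Let $v>0$ and $\beta\in(0,1)$, and let $X_t,Y_t$ be determined before $\xi_t$ is tossed.
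  With probability at least $1-\beta$,
  \[
    q\sum_{t\le n}X_t\le\sum_{t\le n}\xi_tY_t+v\ln\frac1\beta
  \]
  for every $n$ such that $X_t\le v(1-e^{-Y_t/v})$ for all $t\le n$.
\end{lemma}

\begin{proof}
  Under this condition the conditional mean of $e^{(qX_t-\xi_tY_t)/v}$ is
  \[
    e^{qX_t/v}\bigl(1-q+qe^{-Y_t/v}\bigr)
    \le\exp\bigl(q(X_t/v-1+e^{-Y_t/v})\bigr)\le1.
  \]
  The product of these factors, stopped before the condition first fails,
  is a nonnegative supermartingale starting from 1.
  By Ville's inequality it ever reaches $1/\beta$ with probability at most $\beta$.
\end{proof}

Thus a revealed excess loss $X_t$ has to be inflated to $Y_t$ before it can be trusted,
and the uncertainty left over is proportional to a scale $v>\max_tX_t$.
For log loss this scale is unbounded, which is the first difficulty.
The second is that for a small price the scale has to be small as well.

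\section{Protection with missing labels}
\label{sec:protection}

We inflate excess losses by the function
\[
  \psi(x):=2\ln\frac{1+e^x}{2}\ge x.
\]
Our procedure has two parts.
Algorithm~\ref{alg:agg} merges the experts into one \emph{challenger} $\tilde p_n$.
Algorithm~\ref{alg:prot} then decides how far to move from $p_n$ towards $\tilde p_n$.
Together they need $O(N)$ memory and, for log loss, $O(N)$ operations per step.

\begin{algorithm}[t]
  \caption{Aggregation with floors ($(p^1_n,\dots,p^N_n)\mapsto\tilde p_n$), rate $\eta\le1/10$}
  \label{alg:agg}
  \begin{algorithmic}[1]
    \State $w_i:=1$ and $j_i:=1$ for all $i$
    \For{$n=1,2,\dots$:}
      \State $\tilde p_n:=\mix(w_1,\dots,w_N;p^1_n,\dots,p^N_n)$
      \If{$y_n$ is revealed:}
        \For{$i=1,\dots,N$:}
          \State $w_i:=w_i\exp\bigl(\eta\,\psi(\lambda(y_n,\tilde p_n)-\lambda(y_n,p^i_n))\bigr)$
          \If{$w_i<1/(2j_i^2)$:} $w_i:=2w_i$ and $j_i:=j_i+1$\label{ln:floor}
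          \EndIf
        \EndFor
      \EndIf
    \EndFor
  \end{algorithmic}
\end{algorithm}

The weight update in Algorithm~\ref{alg:agg} is a damped Bayes update,
in the spirit of Soft-Bayes \cite{OLL}.
Line~\ref{ln:floor} resembles the sharing step of Herbster and Warmuth \cite{HW},
but it is triggered by an expert's bad record rather than by the passage of time.
After $j$ triggers, one step can cost at most $O(\ln(Nj))$ against this expert,
while the triggers have set aside a reserve that grows linearly in $j$.
The reserve eventually covers all the sampling noise,
and the total weight created stays bounded.

\begin{algorithm}[t]
  \caption{Protection ($(p_n,\tilde p_n)\mapsto p'_n$), parameters $\eta$ and $b_0$}
  \label{alg:prot}
  \begin{algorithmic}[1]
    \State $b:=b_0$, $U:=b_0$, and $j:=1$
    \For{$n=1,2,\dots$, as long as $U<1$:}\Comment{Stage 1}
      \State $p'_n:=\mix(1,b;p_n,\tilde p_n)$
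      \If{$y_n$ is revealed:}
        \State $b:=b\exp\bigl(\eta\,\psi(\lambda(y_n,p'_n)-\lambda(y_n,\tilde p_n))\bigr)$\label{ln:odds}
        \If{$b<b_0/(2j^2)$:} $b:=2b$ and $j:=j+1$
        \EndIf
        \If{$b>U$:} set both $b$ and $U$ to $(b+U)/2$\label{ln:bank}
        \EndIf
      \EndIf
    \EndFor
    \State From now on, follow a fresh copy of Algorithm~\ref{alg:agg}
      with the two experts $p$ and $\tilde p$\Comment{Stage 2}
  \end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:prot}, $b$ is the stake on the challenger, and $U$ is its record value.
Line~\ref{ln:bank} withdraws half of every new record gain.
This is a form of insurance against loss of evidence \cite[Chapter 11]{SV},
and here it pays for the sampling noise at the current scale.
When $U$ reaches 1, Learner has gained enough over the base predictions to finance Stage~2.
The idea of financing bolder play from earlier gains is taken from \cite{EKMW}.

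Given $c>0$ and $\delta\in(0,1/3]$, let $\ell$ be as in \eqref{eq:rate} and set
\[
  L:=\ln(1/\delta),\qquad\Lambda:=\ln(\ell/\delta).
\]
Algorithm~\ref{alg:agg} is run with $\eta=1/(10L)$, both as the challenger and in Stage~2.
For bounded losses the challenger may use $\eta=1/10$ instead.
Stage~1 uses
\begin{equation}\label{eq:parameters}
  \eta:=\frac1{A\Lambda},\qquad b_0:=\min\left(\frac1{16},\frac{\eta qc}{3}\right),
\end{equation}
where $A\ge10$ is a sufficiently large absolute constant.

\section{Theoretical guarantees}
\label{sec:theory}

The first result is proved in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
  Let $\lambda$ satisfy \eqref{eq:mix}, $N\ge2$, $q\in(0,1]$, $c>0$, and $\delta\in(0,1/3]$.
  There is an absolute constant $C$ such that, against any Reality,
  the procedure ensures with probability at least $1-\delta$ that, for all $n$ and $i$,
  \begin{equation}\label{eq:fixed}
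    \Reg_n(p)\le c,
    \qquad
    \Reg_n(p^i)\le\frac Cq\left(\ln N\cdot\ln\frac N\delta+\ell\Lambda\right),
  \end{equation}
  and that, for all $n$, all $k$, and every sequence $a_t=p^{i_t}_t$ with at most $k$ switches of expert,
  \begin{equation}\label{eq:tracking}
    \Reg_n(a)\le\frac Cq\left((k+1)\ln(Nn)\cdot\ln\frac{Nn}\delta+\ell\Lambda\right).
  \end{equation}
  If $\lambda$ takes values in $[0,M]$ and the challenger uses $\eta=1/10$,
  the factors $\ln N$ in \eqref{eq:fixed} and $\ln(Nn)$ in \eqref{eq:tracking}
  can be replaced by $1+M$.
  In either case, the price and all $\sup_n\Reg_n(p^i)$ are finite almost surely.
\end{theorem}

Inequality \eqref{eq:tracking} is the protection against changes in the distribution.
It is a counterpart of \cite[Theorem 1]{VPG} for missing labels.

Let $R(N,c,\delta,q)$ be the infimum of the numbers $R$ for which some strategy of Learner ensures,
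against every Reality,
\[
  \Prob\Bigl(\sup_n\Reg_n(p)\le c\ \text{ and }\ \max_i\sup_n\Reg_n(p^i)\le R\Bigr)\ge1-\delta.
\]
Our main result says that \eqref{eq:fixed} cannot be improved in any of its four parameters.

\begin{theorem}\label{thm:main}
  There are absolute constants $C,\delta_0>0$ such that,
  for the binary log or Brier loss and all $N\ge2$, $c>0$, $0<q\le1/2$, and $0<\delta\le\delta_0$,
  \[
    \frac1{Cq}\left(\kappa\ln\frac N\delta+\ell\ln\frac\ell\delta\right)
    \le R(N,c,\delta,q)\le
    \frac Cq\left(\kappa\ln\frac N\delta+\ell\ln\frac\ell\delta\right),
  \]
  where $\kappa=\ln N$ for log loss and $\kappa=1$ for Brier loss.
\end{theorem}

The lower bound is proved in Appendix~\ref{app:lower}.
The first term arises because, among many experts,
one may have its good period overlooked for about $q^{-1}\ln(N/\delta)$ steps.
Under log loss each such step costs about $\ln N$,
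since Learner cannot afford to hedge heavily towards every expert.
This term does not depend on the price,
so it also describes ordinary prediction with expert advice when labels are missing.

In the second term, $\ell$ is roughly the number of times the stake has to double.
Each doubling is an opportunity for a misleading sample,
and so each needs about $\ln(\ell/\delta)$ labels.
With full feedback the Bayes rule pays only a constant per doubling.

Finally, let the label be revealed at step $n$ with a known probability $q_n$.

\begin{theorem}\label{thm:threshold}
  Let $\lambda$ be the binary log or Brier loss, let $N\ge2$ be fixed,
  and let $q_n\in(0,1]$ be non-increasing.
  Learner has a strategy ensuring, almost surely against every Reality,
  \[
    \sup_n\Reg_n(p)<\infty
    \quad\text{and}\quad
    \limsup_n\frac{\Reg_n(p^i)}{n}\le0\ \text{ for all $i$}
  \]
  if and only if $nq_n/(\ln n\ln\ln n)\to\infty$.
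\end{theorem}

In particular, a polylogarithmic number of labels among the first $n$ is enough for protection.
Theorem~\ref{thm:threshold} is proved at the end of Appendix~\ref{app:lower}.

\section{Conclusion}
\label{sec:conclusion}

Protection at a finite price survives the loss of almost all labels,
although the Bayes rule has to be modified to achieve it.
The amount of feedback needed is given by Theorems~\ref{thm:main} and~\ref{thm:threshold}.
They also give a reason for truncating probabilities, as is done in \cite{VPG},
beyond avoiding infinite losses.
By Theorem~\ref{thm:upper}, truncation at a fixed level removes the second factor $\ln N$.

Our constants are far from optimal, $\delta_0$ is very small, and we have not run experiments.
We do not claim that \eqref{eq:tracking} is optimal.
It remains open how much smaller the regret can be
when the labels and the experts' predictions are all fixed in advance,
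or when Learner can choose which labels to request.

\appendix

\section{Proof of Theorem~\ref{thm:upper}}
\label{app:upper}

All constants in $O(\cdot)$ are absolute.
For $\eta\le1/10$, concavity of $r\mapsto r^{2\eta}$ gives
\begin{equation}\label{eq:factor}
  \tfrac12\le e^{\eta\psi(x)}=\Bigl(\frac{1+e^x}2\Bigr)^{2\eta}\le1+\eta(e^x-1).
\end{equation}
We need two further elementary inequalities.

\begin{lemma}\label{lem:elementary}
  (a) If $v\ge16+8\max(x,0)$, then $x\le v(1-e^{-\psi(x)/v})$.

  (b) Let $b>0$, $0<\eta\le1/10$, $b^+:=be^{\eta\psi(x)}$, and $D:=(b^+-b)/\eta$.
  If $v\ge8\max(b,b^+)$, then $v(e^{D/v}-1)\le b(e^x-1)$.
\end{lemma}

\begin{proof}
  (a) Write $\psi=\psi(x)>-2$.
  Since $1-e^{-z}\ge z-z^2$ for $z\ge-1$, it suffices to show $\psi^2/v\le\psi-x$.
  Integrating $\tanh z\ge z/(1+z)$, $z\ge0$, gives
  \[
    \psi-x=2\ln\cosh(x/2)\ge\frac{x^2}{4+2|x|}.
  \]
  If $x\ge0$, use $0\le\psi\le2x$.
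  If $x<0$, then $|\psi|\le\min(|x|,2)$, and the last fraction is at least $\psi^2/8$.

  (b) Put $y:=\psi(x)/2>-\ln2$, so that $e^x-1=2(e^y-1)$.
  From $z\le e^z-1\le ze^z$ we get $2by\le D\le2b^+y$.
  Hence $D/v=sy$ for some $s\in[0,1/4]$, and
  \[
    v(e^{D/v}-1)\le De^{D/v}\le2b\,ye^{\gamma y},
    \qquad\gamma:=2\eta+s\in[0,0.45].
  \]
  It remains to check $ye^{\gamma y}\le e^y-1$.
  Write $e^y-1=ye^{y/2}\sinh(y/2)/(y/2)$.
  For $y\ge0$ use $\sinh z/z\ge1$.
  For $-\ln2<y<0$ use $\sinh z/z\le e^{z^2/6}$ and $|y|/24<0.05$.
\end{proof}

The next lemma shows that the reserve created by the floors covers the noise.

\begin{lemma}\label{lem:reserve}
  Let $\nu\ge1$ and $\eta\le1/10$, and let $X_t$ be determined before $\xi_t$.
  Suppose that for each $n$ there is a (random) integer $j\ge1$ with
  \[
    \max_{t\le n}X_t\le\nu+2\ln j,
    \qquad
    \eta\sum_{t\le n}\xi_t\psi(X_t)\le2\nu-(j-1)\ln2.
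  \]
  Then $\sup_n\sum_{t\le n}X_t<\infty$ almost surely.
  If $\beta\in(0,1)$ and $K:=\ln(2/\beta)\le\nu/\eta$, then with probability at least $1-\beta$
  \[
    q\sup_n\sum_{t\le n}X_t=O\bigl(\nu(1/\eta+K+\ln\nu)\bigr).
  \]
\end{lemma}

\begin{proof}
  For each $j$, apply Lemmas~\ref{lem:sample} and~\ref{lem:elementary}(a)
  with $Y_t=\psi(X_t)$, $v=24\nu+16\ln j$, and failure probability $\beta/(2j^2)$.
  With probability at least $1-\beta$, for all $n$,
  \[
    q\sum_{t\le n}X_t\le
    \sup_{j\ge1}\left(\frac{2\nu-(j-1)\ln2}{\eta}+(24\nu+16\ln j)(K+2\ln j)\right).
  \]
  The supremum is finite for every $\beta$, which proves the first claim.
  The product equals $24\nu K+H\ln j+32\ln^2j$, where $H:=48\nu+16K$.
  We have
  \[
    H\ln j\le H\ln(4\eta H)+\frac j{4\eta},
    \qquad
    32\ln^2j\le O(1)+\frac j{4\eta}.
  \]
  The terms linear in $j$ are absorbed because $\ln2>1/2$.
  Finally, $\eta K\le\nu$ gives $4\eta H\le84\nu$,
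  so that $H\ln(4\eta H)=O(\nu K+\nu\ln(2\nu))$.
\end{proof}

\subsection*{Algorithm~\ref{alg:agg}}

Let $X^i_t:=\lambda(y_t,\tilde p_t)-\lambda(y_t,p^i_t)$.
The first inequality in \eqref{eq:factor} shows that $w_i\ge1/(2j_i^2)$ at the start of every step.
By \eqref{eq:mix} and the second inequality, the multiplicative update does not increase $\sum_iw_i$.
Line~\ref{ln:floor} adds less than $\sum_j1/(2j^2)<1$ to each weight in total.
So $\sum_iw_i\le2N$ always, and \eqref{eq:mix} gives $X^i_t\le\ln(4Nj_i^2)$.
If $j_i=j$ after step $n$, then
\[
  \eta\sum_{t\le n}\xi_t\psi(X^i_t)=\ln w_i-(j-1)\ln2\le\ln(2N)-(j-1)\ln2.
\]
Apply Lemma~\ref{lem:reserve} with $\nu=\ln(4N)$, $\eta=1/(10L)$, and $\beta=\delta/(8N)$.
With probability at least $1-\delta/8$, for all $i$ and $n$,
\begin{equation}\label{eq:inner}
  q\sum_{t\le n}X^i_t=O\bigl(\ln N\cdot\ln(N/\delta)\bigr).
\end{equation}

Now fix $i$ and an interval of steps $[s,n]$.
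Since $j_i\le t$ at the start of step $t$,
both $\max_{t\le n}X^i_t$ and $\eta\sum_{t=s}^n\xi_t\psi(X^i_t)$ are at most $\ln(4Nn^2)$.
Apply Lemmas~\ref{lem:sample} and~\ref{lem:elementary}(a) to this interval
with $v=16+8\ln(4Nn^2)$ and $\beta=\delta/(16Nn^3)$.
With probability at least $1-\delta/8$, for all $i$ and $s\le n$,
\begin{equation}\label{eq:interval}
  q\sum_{t=s}^nX^i_t=O\bigl(\ln(Nn)\cdot\ln(Nn/\delta)\bigr).
\end{equation}
If $\lambda\in[0,M]$, we can use the single scale $v=16+8M$ in both arguments.
With $\eta=1/10$, this replaces the first factors in \eqref{eq:inner} and \eqref{eq:interval} by $1+M$.

\subsection*{Stage 1 of Algorithm~\ref{alg:prot}}

In this subsection all sums are over steps of Stage~1, and $\eta$ is given by \eqref{eq:parameters}.
Let $b_t$ be the stake used at step $t$, and put
\[
  X_t:=\lambda(y_t,p'_t)-\lambda(y_t,\tilde p_t),
  \qquad
  \Gamma_t:=\lambda(y_t,p_t)-\lambda(y_t,p'_t).
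\]
Inequality \eqref{eq:mix} reads $e^{-\Gamma_t}+b_te^{X_t}\le1+b_t$.
Hence
\begin{equation}\label{eq:gain}
  \Gamma_t\ge1-e^{-\Gamma_t}\ge b_t(e^{X_t}-1),
  \qquad
  b_t(e^{X_t}-1)\le1.
\end{equation}
At the start of each step, $b_0/(2j^2)\le b\le U<1$.
By \eqref{eq:factor} and \eqref{eq:gain}, line~\ref{ln:odds} increases $b$ by at most $\eta$,
so $U\le2$ even at the end of the stage.
Since $\Lambda\le L\ell$ and $L/(qc)\le e^\ell$, we have $1/b_0\le16+3Ae^{2\ell}$.
Thus $\nu:=\ln(4/b_0)=O(\ell+\ln A)$.

\emph{The price.}
Let $b^+_t:=b_te^{\eta\psi(X_t)}$ and $D_t:=(b^+_t-b_t)/\eta$.
These are defined whether or not $y_t$ is revealed.
The doublings add at most $b_0$ to $b$ in total,
and line~\ref{ln:bank} removes exactly $U-b_0$ in total.
So, with $U$ denoting the record after step $n$,
\begin{equation}\label{eq:account}
  \eta\sum_{t\le n}\xi_tD_t\ge U-3b_0.
\end{equation}

Fix $v>0$.
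Set $Y_t:=-D_t$ if $b^+_t\le v/8$, and $Y_t:=0$ otherwise.
As long as $b_t\le v/8$, we have $-\Gamma_t\le v(1-e^{-Y_t/v})$.
In the first case this follows from \eqref{eq:gain} and Lemma~\ref{lem:elementary}(b).
In the second case $X_t>0$, and so $\Gamma_t\ge0$.

Apply Lemma~\ref{lem:sample} to $-\Gamma_t$ and $Y_t$
for each of the scales $v=2^{m+4}b_0$, $m=0,1,\dots$, not exceeding $64$.
There are $\bar m=O(\nu)$ of them, and we give each the failure probability $\delta/(4\bar m)$.
At time $n$, choose a scale with $16U\le v\le32U$.
All earlier stakes are at most $U$, and $b^+_t\le2U$ at every earlier revealed step.
So $\xi_tY_t=-\xi_tD_t$ for $t\le n$.
By \eqref{eq:account}, with probability at least $1-\delta/4$, for all $n$,
\begin{equation}\label{eq:price}
  q\sum_{t\le n}\Gamma_t
  \ge\frac{U-3b_0}\eta-32U\ln\frac{4\bar m}\delta
  \ge\frac{U/2-3b_0}{\eta}.
\end{equation}
The last step uses $64\ln(4\bar m/\delta)\le A\Lambda$, which holds for a large enough absolute constant $A$.
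Therefore $\Reg_n(p)\le3b_0/(\eta q)\le c$ throughout Stage~1.
If the stage ends, Learner's gain over the base predictions is then at least $A\Lambda/(4q)$.

\emph{The regret to the challenger.}
We have $X_t\le\ln(2/b_t)\le\nu+2\ln j$.
When line~\ref{ln:bank} replaces $b$ and $U$ by $U':=(b+U)/2$,
it lowers $\ln b$ by $\ln(b/U')\le\ln(U'/U)$.
These decrements sum to at most $\ln(2/b_0)$.
Hence
\[
  \eta\sum_{t\le n}\xi_t\psi(X_t)\le2\ln(2/b_0)-(j-1)\ln2.
\]
Lemma~\ref{lem:reserve} with $\beta=\delta/4$ gives
$q\Reg_n(\tilde p)=O(\ell\Lambda)$ throughout Stage~1, with probability at least $1-\delta/4$.

\subsection*{Stage 2 and the combined bound}

Stage~2 starts at a stopping time.
By \eqref{eq:inner} for two experts, with probability at least $1-\delta/8$
its regret to each of $p$ and $\tilde p$ never exceeds $C_0L/q$,
where the constant $C_0$ does not depend on $A$.
If $A\ge4C_0$, the gain from Stage~1 covers this.
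So $\Reg_n(p)\le c$ and $q\Reg_n(\tilde p)=O(\ell\Lambda)$ for all $n$.

Adding \eqref{eq:inner} gives \eqref{eq:fixed}.
Adding \eqref{eq:interval} over the at most $k+1$ intervals between switches gives \eqref{eq:tracking}.
The failure probabilities sum to less than $\delta$.

For almost sure finiteness, keep the algorithm fixed.
The regrets to the experts, to the challenger, and in Stage~2 are covered by Lemma~\ref{lem:reserve}.
The first inequality in \eqref{eq:price} holds with any failure probability in place of $\delta$,
and $U\le2$.
So the price of Stage~1 is almost surely finite as well.
\qed

\section{Proofs of Theorems~\ref{thm:main} and~\ref{thm:threshold}}
\label{app:lower}

Labels are binary, and in the lemmas $q\le1/2$ and $\delta\le1/8$.
We regard Learner's private randomness as drawn at the start.
Write $R$ for $R(N,c,\delta,q)$.

\begin{lemma}\label{lem:simple}
  For both losses, $R\ge3L/(64q)$.
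  For Brier loss, also $R\ge\lfloor\log_2N\rfloor/(64q)$.
\end{lemma}

\begin{proof}
  Let $m:=\lceil L/(4q)\rceil$, and let the first $m$ labels all equal one fair random bit.
  Two experts predict $1/4$ and $3/4$.
  With probability $(1-q)^{m-1}\ge\sqrt\delta$, Learner makes $m$ predictions without seeing a label.
  Given this, with probability at least $1/2$ the loss is at least $m\lambda(1,1/2)$,
  and so the regret is at least $3m/16$.
  Note that $\sqrt\delta/2>\delta$.

  For the second claim, use $h:=\lfloor\log_2N\rfloor$ blocks of length $m:=\lceil1/(2q)\rceil$.
  The labels within a block all equal a fresh fair bit.
  There is an expert for each string of $h$ bits, so one of them has zero loss.
  In each block Learner loses at least $m/4$ with probability at least $(1-q)^{m-1}/2\ge1/4$.
  So this happens in at least $h/8$ blocks with probability at least $1/7>\delta$.
\end{proof}

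\subsection*{The squared logarithm}

\begin{lemma}\label{lem:square}
  For log loss and all $N$ larger than an absolute constant,
  $R\ge\ln N\cdot\ln(N/\delta)/(80q)$.
\end{lemma}

\begin{proof}
  Put $\epsilon:=N^{-1/2}$ and $m:=\lceil\ln(N/\delta)/(4q)\rceil$.
  There are $N-1$ blocks of $m$ steps, each independently \emph{active} with probability $\epsilon$.
  The labels are fair coins in an active block and $0$ in an inactive one.
  Let $p^*_t$ be the conditional probability of $y_t=1$ given the labels revealed so far.
  The base and expert $N$ predict $p^*_t$.
  Expert $j<N$ predicts $1/2$ in block $j$ and $p^*_t$ elsewhere.
  Suppose that Learner guarantees regret at most $R_0:=(m/20)\ln N$ with probability $1-\delta$.
  We will reach a contradiction.

  \emph{Learner must stay close to $p^*$.}
  Put
  \[
    \Gamma_t:=\lambda(y_t,p^*_t)-\lambda(y_t,p'_t),
    \qquad
    h_t:=1-\sqrt{p'_tp^*_t}-\sqrt{(1-p'_t)(1-p^*_t)}.
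  \]
  Let $\mathcal G_j$ contain everything that happens before block $j$, including the hidden labels.
  Take $t$ in block $j$, and condition on $\mathcal G_j$ and on the feedback from block $j$ before step $t$.
  Then $p'_t$ is determined and $y_t$ has mean $p^*_t$.
  So $e^{\Gamma_t/2+h_t}$ has conditional mean $(1-h_t)e^{h_t}\le1$.
  By convexity of the exponential,
  \[
    \E\Bigl(\exp\Bigl(\frac1m\sum_{t\in\text{block }j}(\Gamma_t/2+h_t)\Bigr)\Bigm|\mathcal G_j\Bigr)\le1.
  \]
  By Ville's inequality, with probability at least $0.95$ we have
  $\sum_{t\le jm}(\Gamma_t/2+h_t)\le3m$ for all $j$.
  On this event, Learner's gain over $p^*$ is at most $6m$ at the start of every block.
  If also the regret to expert $N$ is at most $R_0$, then $\sum_th_t\le3m+R_0/2\le m\ln N$.

  Call a block \emph{quiet} if at most $3qm/2$ of its labels are revealed, all of these are $0$,
  and the sum of $h_t$ over the block is at most $\epsilon m$.
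  The first two conditions hold independently for different blocks,
  each time with probability at least $(1-\epsilon)/3$.
  So for large $N$ they hold in at least $N/4$ blocks with probability at least $0.95$.
  When $\sum_th_t\le m\ln N$, the third fails in at most $\sqrt N\ln N\le N/20$ blocks.
  Let $A_j$ be the event that block $j$ is quiet and that Learner's gain over $p^*$ before it is at most $6m$.
  We have shown that at least $N/5$ of the $A_j$ occur with probability at least $0.9-\delta\ge1/2$.

  \emph{A quiet block may be active.}
  In a quiet block $p^*_t\le\epsilon/2$, and so
  \[
    p'_t\le2p^*_t+2\bigl(\sqrt{p'_t}-\sqrt{p^*_t}\bigr)^2\le\epsilon+4h_t.
  \]
  Hence the predictions $p'_t$ in this block sum to at most $5\epsilon m$.
  Let $F_j$ be the event that $A_j$ occurs and at least half of the hidden labels of block $j$ are $1$.
  On $F_j$ the block contains at least $m/8$ ones.
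  By Jensen's inequality Learner loses at least $(m/8)\ln(1/(40\epsilon))$ on them.
  So the regret to expert $j$ at the end of block $j$ is at least
  \[
    \frac m8\ln\frac{\sqrt N}{40}-m\ln2-6m>R_0
  \]
  for large $N$.
  Therefore $F:=\bigcup_jF_j$ has probability at most $\delta$.

  On the other hand, condition on $\mathcal G_j$ and on all the feedback from block $j$.
  This determines $A_j$.
  On $A_j$, the block is active with conditional probability at least $\epsilon2^{-3qm/2}$,
  and its hidden labels are then fair coins.
  So on $A_j$ the conditional probability of $F_j$ is at least
  \[
    \sigma:=\tfrac12\epsilon2^{-3qm/2}\ge\tfrac14N^{-1/2}(\delta/N)^{0.3}.
  \]
  Splitting $F$ according to the first $F_j$ that occurs, we get
  \[
    \delta\ge\Prob(F)\ge\sigma\sum_j\Prob(A_j\setminus F)
    \ge\frac{\sigma N}5\Bigl(\frac12-\delta\Bigr)
    \ge\frac{N^{0.2}\delta^{0.3}}{80}.
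  \]
  This is false for large $N$.
\end{proof}

In this construction the labels do not react to anything.
The experts are ordinary predictors that learn from the revealed labels.

\subsection*{The cost of a small price}

\begin{lemma}\label{lem:price}
  For both losses there are absolute constants $\alpha,\delta_0,\ell_0>0$ with the following property.
  If $\delta\le\delta_0$ and $\ell\ge\ell_0$,
  there are a horizon $T\in[\alpha\ell\Lambda/q,\,\ell\Lambda/q]$
  and a strategy for Reality, with $p_t=0.99$ and $p^i_t=0.995$, such that against every Learner
  \[
    \Prob\Bigl(\max_{n\le T}\Reg_n(p)>c\ \text{ or }\ \Reg_T(p^1)\ge\alpha T\Bigr)>\delta.
  \]
\end{lemma}

\begin{proof}
  Call the first of the two events \emph{ruin}.
  We may assume that it has probability at most $\delta$.

  \emph{Reality's strategy.}
  Define Learner's stake as $z_t:=u\max(p'_t-0.99,0)$,
  where $-u$ is the derivative of $\lambda(1,\cdot)$ at $0.99$.
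  For both losses the derivative of $\lambda(0,\cdot)$ there is $99u$.
  By convexity, Learner's gain over the base is at most $z_t$ when $y_t=1$.
  If $z_t>0$, it is at most $-99z_t$ when $y_t=0$.

  Cut time into blocks, each ending with a revealed step.
  At its start, each block is independently declared \emph{bad} with probability $\epsilon$.
  In a bad block, the labels at steps with $z_t>0$ are independent fair coins.
  All other labels are $1$.
  The expected number of zeros by time $T$ is at most $\epsilon T/2$.
  So we can fix absolute constants $\epsilon,g>0$ such that, with probability at least $0.99$,
  the experts gain at least $gT$ over the base by time $T$.

  Put $\gamma:=\epsilon/2$ and
  \[
    h:=\lfloor\ell/4\rfloor,\qquad
    d:=\Bigl\lfloor\frac{\ln(h/\delta)}{2\ln(1/\gamma)}\Bigr\rfloor,\qquad
    T:=\Bigl\lfloor\frac{hd}{3200q}\Bigr\rfloor.
  \]
  For large $\ell_0$ and small $\delta_0$, this $T$ lies in the required range.
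  By Markov's inequality, with probability at least $0.99$
  at most $1+100qT\le hd/16$ blocks meet $[1,T]$.

  Let $S_t:=c+\sum_{s\le t}z_s$.
  Learner's gain is at most $S_t-c$, and ruin occurs if, for some $t\le T$,
  \begin{equation}\label{eq:ruin}
    99\sum_{s\le t:\,y_s=0}z_s>S_t.
  \end{equation}
  We will show that $S_T<4^hc$ with substantial probability.

  \emph{Jumps are unlikely.}
  A \emph{jump} is a step with $z_t>S_{t-1}$.
  When Learner makes the first jump, no label of the current block has been revealed.
  So $y_t=0$ with conditional probability $\gamma$, and then \eqref{eq:ruin} holds.
  Hence a jump occurs by time $T$ with probability at most $\delta/\gamma\le0.01$.

  \emph{Many phases have hidden stakes.}
  Let $\tau_i$ be the first $t\ge0$ with $S_t\ge4^ic$.
  Call $(\tau_{i-1},\tau_i]$ \emph{phase} $i$, for $i=1,\dots,h$.
  If there are no jumps, a completed phase has total stake at least $Z_i:=4^ic/2$,
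  and $S_{\tau_i}\le4Z_i$.
  In each phase, count only the first $Z_i$ units staked by time $T$.
  Call the phase \emph{exposed} if more than $0.9Z_i$ of them fall on revealed steps.
  Stakes are chosen before the coins are tossed, so the expected revealed amount is at most $Z_i/2$.
  Thus each phase is exposed with probability at most $5/9$,
  and at least $3h/4$ phases are exposed with probability less than $3/4$.

  \emph{Fast growth risks ruin.}
  Let $\mathcal P$ consist of Learner's randomness, the coins $\xi_t$, and the revealed labels, up to time $T$.
  It determines all stakes, blocks, and phases.
  Given $\mathcal P$, the blocks are independent.
  Each contains at most one revealed label, and so is bad with conditional probability at least $\gamma$.
  The hidden labels with positive stakes in a bad block are still independent fair coins.

  Let $E$ be the event, determined by $\mathcal P$, that $\tau_h\le T$, there are no jumps by time $T$,
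  fewer than $3h/4$ phases are exposed, and at most $hd/16$ blocks meet $[1,T]$.
  On $E$ there are at least $h/4$ unexposed phases.
  Each has hidden stake at least $Z_i/10\ge S_{\tau_i}/40$.
  Suppose that all blocks meeting such a phase are bad.
  By symmetry, with probability at least $1/2$ half or more of its hidden stake falls on zeros.
  Then \eqref{eq:ruin} holds at $\tau_i$, because $99>80$.

  If some unexposed phase lies within a single block,
  the conditional probability of ruin is therefore at least $\gamma/2$.
  Otherwise, take every second unexposed phase.
  This gives at least $h/8$ phases, no two of which meet the same block.
  At least $h/16$ of them meet at most $d$ blocks each.
  Since $h\gamma^d\ge\sqrt{h\delta}\ge\sqrt\delta$, the conditional probability of ruin is at least
  \[
    1-(1-\gamma^d/2)^{h/16}\ge\sqrt\delta/64.
  \]
  For small $\delta_0$ both lower bounds exceed $100\delta$.
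  Hence $\Prob(E)\le0.01$.

  Altogether, $\Prob(\tau_h\le T)\le0.01+0.01+0.75+0.01=0.78$.
  So with probability at least $0.21>\delta$ we have $\Reg_T(p^1)\ge gT-4^hc$.
  For large $\ell_0$ we have $c\le2e^{-\ell}L/q$,
  and so $4^hc\le2e^{-\ell/2}L/q\le gT/2$.
\end{proof}

\subsection*{Proof of Theorem~\ref{thm:main}}

The upper bound is part of Theorem~\ref{thm:upper}.
For the lower bound it suffices to treat the two terms separately.
For Brier loss the first term follows from Lemma~\ref{lem:simple}.
For log loss it follows from Lemma~\ref{lem:square} when $N$ is large,
and from Lemma~\ref{lem:simple} otherwise.
The second term follows from Lemma~\ref{lem:price} when $\ell\ge\ell_0$,
and from Lemma~\ref{lem:simple} otherwise.
\qed

\subsection*{Proof of Theorem~\ref{thm:threshold}}

Suppose $nq_n/(\ln n\ln\ln n)\to\infty$.
Restart the procedure on each epoch $[2^j,2^{j+1})$ with $c=\delta=(j+2)^{-2}$ and $q=q_{2^{j+1}}$,
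discarding revealed labels at random to obtain this rate.
Then $\ell=O(j)$ and $\Lambda=O(\ln j)$.
So the regret bound \eqref{eq:fixed} for the epoch is $O(j\ln j/q_{2^{j+1}})=o(2^j)$.
By the Borel--Cantelli lemma, almost surely \eqref{eq:fixed} fails in only finitely many epochs,
and these contribute finite amounts.
Summing over the epochs gives both conclusions.

Conversely, suppose that for some constant $K$ and infinitely many $n$
\[
  q_n\le\bar q(n):=K(\ln n\ln\ln n)/n.
\]
Choose a rapidly increasing sequence $n_1,n_2,\dots$ of such times.
At time $n_i$, Reality starts the strategy of Lemma~\ref{lem:price}
with $q=\bar q(n_i)$, $c=\sqrt{n_i}$, and $\delta=\delta_0$.
She uses private coins to treat some hidden steps as revealed, bringing their rate up to $q$.
The lemma applies, since Learner acts as a player who gets labels at rate $q$ and discards some of them.
Here $\ell$ is of order $\ln n_i$ and $\Lambda$ is of order $\ln\ln n_i$,
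so the attack lasts $T_i=\Theta(n_i)$ steps.

Between attacks, the base and the experts predict $1/2$,
and Reality chooses a label to which Learner gives probability at most $1/2$.
Learner gains nothing on these steps, and at most a constant per step during attacks.
If the $n_i$ grow fast enough, Learner's gain over the base and over the experts before attack $i$
is at most $\sqrt{n_i}/2$.

Each attack produces the event in Lemma~\ref{lem:price}
with conditional probability at least $\delta_0$ given the past.
So almost surely infinitely many do.
Each time, either the price exceeds $\sqrt{n_i}/2$,
or the regret to the experts at the end of the attack is at least $\alpha T_i-\sqrt{n_i}/2$.
Hence, almost surely, the price is infinite or $\limsup_n\Reg_n(p^1)/n>0$.
\qed

\begin{thebibliography}{99}

\bibitem{CHE}
R.~M. Castro, F.~Hellstr\"om, and T.~van Erven.
Adaptive selective sampling for online prediction with experts.
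arXiv:2302.08397, 2023.

\bibitem{CLS}
N.~Cesa-Bianchi, G.~Lugosi, and G.~Stoltz.
Minimizing regret with label efficient prediction.
\emph{IEEE Transactions on Information Theory}, 51:2152--2162, 2005.

\bibitem{EKMW}
E.~Even-Dar, M.~Kearns, Y.~Mansour, and J.~Wortman.
Regret to the best vs.\ regret to the average.
\emph{Machine Learning}, 72:21--37, 2008.

\bibitem{HW}
M.~Herbster and M.~K. Warmuth.
Tracking the best expert.
\emph{Machine Learning}, 32:151--178, 1998.

\bibitem{HZC}
D.~van der Hoeven, N.~Zhivotovskiy, and N.~Cesa-Bianchi.
A regret-variance trade-off in online learning.
In \emph{Advances in Neural Information Processing Systems}, 2022.

\bibitem{Koolen}
W.~M. Koolen.
The Pareto regret frontier.
In \emph{Advances in Neural Information Processing Systems}, 2013.

\bibitem{Lattimore}
T.~Lattimore.
The Pareto regret frontier for bandits.
arXiv:1511.00048, 2015.

\bibitem{Muller}
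A.~M\"uller, J.~Schneider, S.~Skoulakis, L.~Viano, and V.~Cevher.
Best of both worlds: Regret minimization versus minimax play.
arXiv:2502.11673, 2025.

\bibitem{OLL}
L.~Orseau, T.~Lattimore, and S.~Legg.
Soft-Bayes: Prod for mixtures of experts with log-loss.
In \emph{Algorithmic Learning Theory}, 2017.

\bibitem{SB}
E.~M. Saad and G.~Blanchard.
Constant regret for sequence prediction with limited advice.
In \emph{Algorithmic Learning Theory}, 2023.

\bibitem{SV}
G.~Shafer and V.~Vovk.
\emph{Game-Theoretic Foundations for Probability and Finance}.
Wiley, 2019.

\bibitem{Vovk98}
V.~Vovk.
A game of prediction with expert advice.
\emph{Journal of Computer and System Sciences}, 56:153--173, 1998.

\bibitem{VPG}
V.~Vovk, I.~Petej, and A.~Gammerman.
Protected probabilistic classification.
arXiv:2107.01726, 2021.

\bibitem{VZ}
V.~Vovk and F.~Zhdanov.
Prediction with expert advice for the Brier game.
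\emph{Journal of Machine Learning Research}, 10:2445--2471, 2009.

\end{thebibliography}
\end{document}
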